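# A Complete Criterion for Recovering Causal Effects by Iterated Regression under Selection Bias and Confounding

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the recovery of the causal effect $E[Y\mid do(X)]$ from a selection-biased sample and an unbiased external sample of the treatment and some covariates. Hafer and Marx gave a sufficient condition under which one particular nested regression returns this effect. We determine when any finite sequence of regressions does, with arbitrary regressors and arbitrary alternation between the samples. We give a graphical criterion, strictly weaker than theirs, under which five regressions recover the effect. For one treatment node, the criterion is also necessary in two settings: when the outcome is the only variable missing from the external sample, and when the treatment is an ancestor of the selection variable. In both, a valid formula is constructed in linear time whenever one exists. Five regressions are sometimes needed. Outside these settings, deciding whether regression can recover the effect is NP-hard.

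**Keywords:** Causal Inference, Selection Bias, Iterated Regression, Completeness

## 1 Introduction

An observational study that loses units selectively suffers from confounding and selection bias at once. We consider recovering $E[Y\mid do(X)]$ from such a study when an external sample of $X$ and some covariates is available. Hafer and Marx (2025, Theorem 1) showed that, under a graphical condition, it is enough to regress $Y$ in the selected sample, regress the fitted values in the external sample, and average. Their condition is only sufficient. When it fails, other regressors or further regressions might still succeed.

As a running example, a dose $X$ affects an outcome $Y$ directly, through a biomarker $W$, and through a side effect $Z$. Dose and side effect influence whether a patient stays in the study ($S=1$). A genotype $H$ influences dose and biomarker. The graph is

$$X\to Y,\qquad X\to W\to Y,\qquad X\to Z\to Y,\qquad X\to S\leftarrow Z,\qquad X\leftarrow H\to W. \tag{1}$$

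A registry records $(X,W,Z)$, while $H$ and $Y$ are measured only on patients who stay. The theorem of Hafer and Marx does not apply, because the confounder $H$ is missing from the registry. We will see that five regressions recover the effect and that four cannot. Our contributions are as follows.

- We give a five-step formula and a criterion for it that contain the theorem of Hafer and Marx as a special case (Theorem 1).
- We prove that the criterion is necessary for recovery by any sequence of regressions if all measured covariates are available externally, or if $X$ is an ancestor of $S$ (Theorem 2). This is our main result.
- We show that the number five is optimal, that no bound exists without external data on $X$, and that the problem is NP-hard in general (Theorem 3).

## 2 Related Work

The selection backdoor criterion is due to Bareinboim et al. (2014). Correa et al. (2018) gave a complete criterion for an adjustment formula with partly external covariates. Boeken et al. (2023) used repeated regression against selection bias without confounding. Hafer and Marx (2025) and, concurrently, de Aguas et al. (2025) added confounding and allowed post-treatment covariates. Our formula composes theirs with a slight extension of that of Correa et al. Iterated regression itself goes back to the g-formula (Robins, 1986; Bang and Robins, 2005).

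Complete criteria are known for several formulas of fixed shape: adjustment (Shpitser et al., 2010; Perković et al., 2018), sequential adjustment (Jung et al., 2024), the front-door formula (Freni et al., 2026b) and the napkin formula (Tikka, 2026). Freni et al. (2026a) study the verification of a given formula. General algorithms (Correa et al., 2019; Tikka et al., 2021) search for identifying formulas, which need not be computable by regression. To our knowledge, no earlier criterion is complete for regression sequences of unbounded length.

Our construction uses districts (Tian and Pearl, 2002) and ancestral separators (van der Zander et al., 2019). The chains in the proofs are versions of inducing paths (Verma and Pearl, 1990). We use the standard correspondence between conditional expectations and Gibbs samplers (Liu et al., 1994). As in Tikka (2026), counterexamples give a node several coordinates.

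## 3 Recoverability and Identifiability

We first define recovery by regression, then recall the two known formulas and combine them. All proofs are in Appendix A.

### 3.1 Preliminaries and Notation

Let $\mathcal G$ be a causal DAG on $V\cup\{S\}$, where the binary selection variable $S$ has no children. The variables $M\subseteq V$ are measured given $S=1$, and the variables $T\subseteq M$ are measured externally. We assume that $X\in T$, that $Y\in M$, and that $X$ is a proper ancestor of $Y$. The treatment $X$ is one node, possibly vector-valued. Theorem 1 also allows a set of nodes.

The sets $\mathrm{an}(\cdot)$ and $\mathrm{de}(\cdot)$ of ancestors and descendants include their arguments. We write $A\perp B\mid C$ if $C$ d-separates $A\setminus C$ from $B$. Deleting the edges out of $X$ gives $\mathcal G_{\underline X}$.

A *model* assigns to each node a strictly positive conditional density given its parents, such that all marginal densities are finite and $Y$ is real and bounded. Conditional expectations are computed from these densities, so they are defined at every $x$.

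**Definition 1.** A *regression scheme* starts from the function $f=Y$ and applies finitely many of the following operations, ending with a function that has no arguments.

- Replace $f$ by $E[f\mid K,S=1]$ for some $K\subseteq M$. The new arguments are $K$.
- If all arguments of $f$ lie in $T$, replace $f$ by $E[f\mid K]$ for some $K\subseteq T$. The new arguments are $K$.
- If $X$ is an argument, substitute $X:=x$.

Its *length* is the number of regressions, including averages ($K=\emptyset$). It is *valid* if it returns $E[Y\mid do(X=x)]$ for every model and every $x$. The effect is *regression-recoverable* if a valid scheme exists.

The regressor sets need not be nested. Variables may be dropped and reused, and $X$ may be substituted repeatedly.

### 3.2 Recovering the Effect with Three Regressions

Let $Z\subseteq T$ be a set of covariates and $Z^+$ its non-descendants of $X$. Hafer and Marx assume $Y\perp S\mid X,Z$ in $\mathcal G$ and $Y\perp X\mid Z^+$ in $\mathcal G_{\underline X}$. They prove that the effect equals

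$$E\Big[E\big[E[Y\mid X,Z,S=1]\;\big|\;X=x,Z^+\big]\Big]. \tag{2}$$

Counting the average, this two-step formula has length three. So does the formula of Correa et al. (2018), in which only a subset $Z^T\subseteq Z$ is measured externally:

$$E\Big[E\big[E[Y\mid X=x,Z,S=1]\;\big|\;Z^T,S=1\big]\Big]. \tag{3}$$

### 3.3 Identification with Five Regressions

We allow the adjustment set in (2) to contain post-treatment variables. Its distribution under $do(x)$ must then be recovered in turn, which takes three regressions.

**Assumption 1.** Let $Z_1,Z_2,Z_3\subseteq M\setminus X$ and $Z_4\subseteq T\cap(Z_3\cup X)$, with either $Z_2\subseteq Z_1\subseteq T$ or $Z_1=Z_2=\{Y\}$. Let $Q$ be the set of nodes outside $X$ on directed paths from $X$ to $Z_2$ that meet $X$ only at their start. Let $\mathcal G'$ be $\mathcal G$ without the edges from $X$ into $Q$. Assume that

1. $Y\perp S\mid X,Z_1$ in $\mathcal G$;
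2. $Y\perp X\mid Z_2$ in $\mathcal G_{\underline X}$;
3. $Q\cap\mathrm{an}(X\cup Z_3\cup\{S\})=\emptyset$;
4. $Z_2\perp X\mid Z_3,S$ in $\mathcal G'$;
5. $Z_2\perp S\mid Z_4$ in $\mathcal G'$.

**Theorem 1.** *Under Assumption 1, $E[Y\mid do(X=x)]=E[f_4]$, where*

$$\begin{aligned}
f_1&=E[Y\mid X,Z_1,S=1], & f_2&=E[f_1\mid X,Z_2],\\
f_3&=E[f_2\mid X=x,Z_3,S=1], & f_4&=E[f_3\mid Z_4,S=1].
\end{aligned} \tag{4}$$

*If $Z_1=Z_2=\{Y\}$, the first two regressions are omitted and $f_2=Y$. In particular, there is a valid scheme of length at most five.*

***Proof Sketch:*** *Conditions 1 and 2 give $f_2(x,Z_2)=E[Y\mid do(x),Z_2]$. Conditions 3–5 make the remaining steps average this function over $P(Z_2\mid do(x))$.*

With $Z_1=Z$ and $Z_2=Z_3=Z_4=Z^+$, conditions 3–5 are vacuous and we obtain the theorem of Hafer and Marx. With $Z_1=Z_2=\{Y\}$ and $Z_4\subseteq Z_3$ we obtain (3). In the running example, Assumption 1 holds for

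$$Z_1=\{W,Z\},\qquad Z_2=\{W\},\qquad Z_3=\{H,Z\},\qquad Z_4=\{X,Z\}.$$

Here $X$ returns as a regressor after it has been set to $x$. This corrects the distribution of the confounder $H$.

## 4 Completeness of Five-Step Regression

### 4.1 Two Canonical Choices

Call two nodes *linked* if some node outside $T$ has a directed path of positive length to each of them, with all inner nodes outside $T$. Let $\Delta$ be the connected component of $X$ in $T\cap\mathrm{an}(Y)$ under this relation. We consider two candidates.

- **Candidate I:** $Z_1=(T\cap\mathrm{an}(\{Y,S\}))\setminus\{X\}$ and $Z_2=(T\cap\mathrm{an}(\Delta))\setminus\{X\}$.
- **Candidate II:** $Z_1=Z_2=\{Y\}$.

In each case $Z_2$ determines $Q$ and $\mathcal G'$, and we put

$$\begin{aligned}
A_3&=\mathrm{an}(Z_2\cup\{X,S\})\setminus Q, & Z_3&=(M\cap A_3)\setminus\{X\},\\
A_4&=\mathrm{an}_{\mathcal G'}(Z_2\cup\{S\})\setminus Q, & Z_4&=T\cap A_4.
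\end{aligned}$$

**Theorem 2.** *Suppose that $M=T\cup\{Y\}$ or $X\in\mathrm{an}(S)$. The following are equivalent.*

1. *The effect is regression-recoverable.*
2. *Some sets $Z_1,\dots,Z_4$ satisfy Assumption 1.*
3. *Candidate I or Candidate II satisfies Assumption 1.*

*This can be decided, and a valid scheme constructed, in time linear in the size of $\mathcal G$.*

***Proof Sketch:*** *Read backwards, a scheme is a finite run of a Gibbs sampler. Validity says that the final law of $Y$ is the interventional law in every model. Perturbing the model transports such equalities of laws along the graph. A path that violates Assumption 1 then forces two incompatible states of the sampler to agree.*

The first hypothesis is the data layout of Hafer and Marx. The second covers every example graph in their paper and allows any set of covariates to be missing externally. Under the first, the proof gives a sharper statement.

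**Corollary 1.** *Let $M=T\cup\{Y\}$. The effect is regression-recoverable if and only if one of the following holds.*

*(a) There are $Z^+\subseteq Z\subseteq T\setminus\{X\}$ such that $Z^+$ contains no descendant of $X$, $Y\perp S\mid X,Z$ in $\mathcal G$, and $Y\perp X\mid Z^+$ in $\mathcal G_{\underline X}$. Then (2) is valid.*

*(b) $X\notin\mathrm{an}(S)$ and Candidate II satisfies Assumption 1. Then (3) is valid.*

So in this layout, if treatment influences selection, no sequence of regressions succeeds where (2) cannot. For this, $Z\setminus Z^+$ must be allowed to contain non-descendants of $X$, as in de Aguas et al. (2025).

### 4.2 Sharpness

**Theorem 3.**

1. *In the running example (1), every valid scheme has length at least five.*
2. *If the requirement $X\in T$ is dropped, then for every $n$ there is a graph with $X\in\mathrm{an}(S)$ whose shortest valid scheme has length $2n+1$.*
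3. *Deciding regression-recoverability is NP-hard, even if $X\in T$ and $M\setminus T$ consists of $Y$ and one covariate.*

## 5 Conclusion

We extended the sufficient condition of Hafer and Marx to a criterion that is complete for all regression schemes, both in their data layout and whenever treatment influences selection. Three regressions suffice in the first case and five in the second. Without either hypothesis, no complete criterion can be checked in polynomial time unless P = NP.

**Limitations and Future Work:** Completeness is relative to Definition 1. Weighting, or the front-door formula, can recover effects that no regression scheme recovers. Necessity is proved for one treatment node, and the case of several treatments remains open. We have not studied the finite-sample behaviour of (4).

## References

- Bang, H., Robins, J.M. (2005). Doubly robust estimation in missing data and causal inference models. *Biometrics* 61.
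- Bareinboim, E., Tian, J., Pearl, J. (2014). Recovering from selection bias in causal and statistical inference. *AAAI*.
- Boeken, P., de Kroon, N., de Jong, M., Mooij, J.M., Zoeter, O. (2023). Correcting for selection bias and missing response in regression using privileged information. *UAI*.
- Correa, J.D., Tian, J., Bareinboim, E. (2018). Generalized adjustment under confounding and selection biases. *AAAI*.
- Correa, J.D., Tian, J., Bareinboim, E. (2019). Identification of causal effects in the presence of selection bias. *AAAI*.
- de Aguas, J., Pensar, J., Varnet Pérez, T., Biele, G. (2025). Recovery and inference of causal effects with sequential adjustment for confounding and attrition. *Journal of Causal Inference*.
- Freni, F., Henckel, L., Weichwald, S. (2026a). Verifying formulas for interventional distributions. arXiv:2607.13883.
- Freni, F., Henckel, L., Weichwald, S. (2026b). Necessary and sufficient graphical conditions for front-door identification of interventional distributions. arXiv:2612.17270.
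- Gold, E.M. (1978). Complexity of automaton identification from given data. *Information and Control* 37.
- Hafer, M., Marx, A. (2025). Regression-based estimation of causal effects in the presence of selection bias and confounding. arXiv:2503.20546.
- Jung, Y., Park, M.W., Lee, S. (2024). Complete graphical criterion for sequential covariate adjustment in causal inference. *NeurIPS*.
- Liu, J.S., Wong, W.H., Kong, A. (1994). Covariance structure of the Gibbs sampler with applications to the comparisons of estimators and augmentation schemes. *Biometrika* 81.
- Pearl, J. (2009). *Causality*, 2nd ed. Cambridge University Press.
- Perković, E., Textor, J., Kalisch, M., Maathuis, M.H. (2018). Complete graphical characterization and construction of adjustment sets in Markov equivalence classes of ancestral graphs. *JMLR* 18.
- Robins, J.M. (1986). A new approach to causal inference in mortality studies with a sustained exposure period. *Mathematical Modelling* 7.
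- Shachter, R.D. (1998). Bayes-ball: the rational pastime. *UAI*.
- Shpitser, I., VanderWeele, T., Robins, J.M. (2010). On the validity of covariate adjustment for estimating causal effects. *UAI*.
- Tian, J., Pearl, J. (2002). A general identification condition for causal effects. *AAAI*.
- Tikka, S. (2026). Necessary and sufficient graphical conditions for the napkin formula. arXiv:2612.42691.
- Tikka, S., Hyttinen, A., Karvanen, J. (2021). Causal effect identification from multiple incomplete data sources: a general search-based approach. *Journal of Statistical Software* 99.
- van der Zander, B., Liśkiewicz, M., Textor, J. (2019). Separators and adjustment sets in causal graphs. *Artificial Intelligence* 270.
- Verma, T., Pearl, J. (1990). Equivalence and synthesis of causal models. *UAI*.

## Appendix A Theoretical Details

### A.1 Proof of Theorem 1

Put $g(Z_2)=E[Y\mid do(x),Z_2]$. Condition 1 and the tower property give $f_2=E[Y\mid X,Z_2]$. By condition 2 and the second rule of do-calculus (Pearl, 2009), $f_2(x,Z_2)=g(Z_2)$.

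Let $P'$ be the model on $\mathcal G'$ obtained by inserting $x$ for $X$ in the conditional densities of $Q$. It has three properties.

- $Z_2$ has law $P(Z_2\mid do(x))$, since $X$ has no directed path to $Z_2$ in $\mathcal G'$.
- The joint densities of $P$ and $P'$ agree at $X=x$.
- $(X,Z_3,S)$ has the same law under $P$ and $P'$, by condition 3.

The second property and condition 4 give $f_3=E'[g\mid X=x,Z_3,S=1]=E'[g\mid X,Z_3,S=1]$. The third property and $Z_4\subseteq Z_3\cup X$ give $f_4=E'[g\mid Z_4,S=1]$, which equals $E'[g\mid Z_4]$ by condition 5. Hence $E[f_4]=E'[g]=E[Y\mid do(x)]$. ∎

### A.2 Chains

Add to $V$ an unmeasured node $O$ whose only edge is $Y\to O$. Let $D$ be the set of nodes with a directed path to $O$ that avoids $X$, including $O$. Let $N=V\setminus\mathrm{de}(X)$.

A set $R$ is *rooted at* $c\in R$ if every node of $R$ is reached from $c$ by a directed path inside $R$. A *wire* is a rooted set that contains neither $X$ nor $S$.

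A *chain* is a sequence of nodes $c_0,\dots,c_n$ with wires $C_1,\dots,C_n\subseteq V\setminus T$, where $C_i$ contains a parent of $c_{i-1}$ and a parent of $c_i$. We take every node of $C_i$ to be a proper ancestor of one of these two. Thus consecutive nodes are linked. A chain is *latent* if its wires avoid $M$.

**Lemma 1.** *For Candidate I:*

*(a) If condition 1 fails, then $Y\notin T$ and there is a chain from $O$ to $S$ with inner nodes in $T\cap\mathrm{an}(\{Y,S\})$.*

*(b) If condition 2 fails, then $O$ is linked to a node of $\Delta$.*

*For either candidate, suppose $Q\cap\mathrm{an}(S)=\emptyset$. Then condition 3 holds, and:*

*(c) If condition 4 fails, there is a latent chain $c_0,\dots,c_n$ with $n\ge1$, $c_0\in Q$, all other nodes and all wires in $A_3$, and inner nodes different from $X$. Either $c_n=X$, or there is a directed path from $X$ to $c_n\ne X$ with inner nodes outside $M$.*

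*(d) If condition 5 fails, there is a chain from $Q$ to $S$ with inner nodes and wires in $A_4$.*

*Proof.* A d-separation fails exactly when there is a connecting walk whose colliders are conditioned on and whose other nodes are not (Shachter, 1998). Every node of such a walk is an ancestor of an endpoint or a collider. The nodes strictly between two consecutive colliders form a rooted set.

(a) Prepend $O\leftarrow Y$ to the walk. Its non-colliders lie in $\mathrm{an}(\{Y,S\})$ and are not conditioned on, so they lie outside $T$.

(b) Start the walk at its last visit to $X$ and append $Y\to O$. Its colliders lie in $Z_2$, and its non-colliders in $\mathrm{an}(\Delta)$ lie outside $T$. By induction along the walk, all colliders lie in $\Delta$. The last segment is $c\leftarrow\dots\leftarrow a\to\dots\to O$ with $c\in\Delta$. The first node after $a$ in $T\cup\{O\}$ is linked to $c$. If it were in $T$, it would be a non-collider in $Z_2$. So it is $O$.

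For the remaining claims, $A_3$ is the union of $\mathrm{an}(S)$, $\{X\}$ and $N\cap\mathrm{an}(Z_2\cup\{X\})$. It is ancestral and disjoint from $Q$, which gives condition 3. Also $Z_2\setminus Q\subseteq Z_3\cap Z_4$. A walk violating condition 4 or 5 therefore starts in $Q$ and stays in $Q\cup A_3$ or $Q\cup A_4$, respectively.

Stop the walk when it first reaches its target, and start it at its last node in $Q$. Its first edge points into that node. Its inner non-colliders lie outside $M$ in (c) and outside $T$ in (d). This gives (d). The two cases of (c) correspond to the two directions of the last edge. There $n\ge1$, because $\mathcal G'$ has no directed path from $X$ to $Q$. ∎

### A.3 The Sampler of a Scheme

Fix a valid scheme of length $k$. We use only models with finite state spaces. Replacing each state by a short interval around it shows that validity in continuous models already implies validity in these.

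Number the regressions backwards, so that the last has *time* $1$ and the first has time $k$. Let $K_t$ be the regressors at time $t$, together with $S$ if the selected sample is used. Say that $X$ is *set at* $t$ if a substitution directly follows that regression. Then $K_1\subseteq\{X,S\}$, and $X$ is set at $1$ if $X\in K_1$. We may assume $Y\notin K_k$, since otherwise the first regression changes nothing.

Put $K_0=\emptyset$ and draw a state $\omega_0$ of all nodes from $P$. Obtain $\omega_t$ from $\omega_{t-1}$ in three moves:

1. Keep the values on $K_t$.
2. Overwrite $S$ by $1$ if $S\in K_t$, and $X$ by $x$ if it is set at $t$.
3. Draw all other nodes from $P$ given the values on $K_t$.

By the tower property, the scheme returns $E[\omega_k(Y)]$.

We add one more time $*$, in a separate run directly after time $0$, with $K_*=N\cup\{X\}$ and $X$ set. On $V$, the state $\omega_*$ has law $P(\cdot\mid do(x))$. The states of $Y$ can be labelled by arbitrary distinct reals. Validity therefore implies that $\omega_k(Y)$ and $\omega_*(Y)$ have the same law in every finite model.

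A time $t$ is *selected* if $S\in K_t$, and *external* otherwise. A *phase* is a maximal interval of selected times. If $Y\notin T$, then $k$ is selected. A time is *idle* if $K_t\cap\mathrm{de}(X)=\emptyset$.

Let $t^R$ be the last time $s$, at or before $t$ in its run, with $K_s\cap R=\emptyset$. Put
$$\theta(c)=k^{\mathrm{de}(c)}.$$
The function $\theta$ is nondecreasing along edges. Its values are external on $\mathrm{an}(S)$ and idle on $\mathrm{an}(X)$.

An external regression at $t$ involves only variables in $T$, so neither $K_t$ nor $K_{t+1}$ meets $V\setminus T$. For a wire $C\subseteq V\setminus T$ this gives the following facts, which we use freely.

- If $t\ne *$ is external, then $t^C=t$.
- If $t$ is selected, then $t^C$ lies in the phase of $t$.
- If $C$ avoids $M$ and $t\ne*$, then $t^C=t$.
- $*^C=0$ if $C$ meets $N$, and $*^C=*$ otherwise.

### A.4 Comparing Times

The *profile* of a function $h$ of the state is the map $t\mapsto E[h(\omega_t)]$. Letting the finite model and $x$ vary, define:

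- $\mathcal F_v$, the profiles of functions of $v$, for $v\ne S$;
- $\mathcal P_v$, the profiles of functions of the parents of $v$;
- $\mathcal E_v$, the profiles of *scores* of $v$. A score is a function of $v$ and its parents with conditional mean zero given the parents under $P$.

Directly from the definition, $\mathcal E_S$ consists of the members of $\mathcal P_S$ multiplied by the indicator of the selected times. Also $\mathcal F_v\subseteq\mathcal P_c$ if $v\to c$.

Given two models, form their product on $V$ and multiply their selection probabilities. On $V$, its sampler consists of two independent samplers. Hence all these sets are finite-dimensional v*ector spaces*, and so are closed under limits. Moreover, $\mathcal P_v$ contains the constants and is closed under products.

Write $s\approx_v t$ if all members of $\mathcal P_v$ agree at $s$ and $t$. Write $s\sim_v t$ if all members of $\mathcal E_v$ do. Being an algebra, $\mathcal P_v$ contains the indicator of each $\approx_v$-class. If $s\sim_S t$, then both times are selected or both are external.

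We next define the time $\tau_v t$ at which the current value of $v$ was drawn. If $v\notin K_t$, it is $t$. If $v$ is overwritten at $t$, it is a new symbol $\dagger$. Otherwise it is $\tau_v$ of the preceding time. We put $\tau_v\dagger=\dagger$ and $g(\dagger)=0$ for every profile $g$, and let $\dagger$ be equivalent only to itself.

**Lemma 2.**

*(a) If $g\in\mathcal P_v$, then $g\circ\tau_v-g\in\mathcal E_v$. If also $v\ne S$, then $g\circ\tau_v\in\mathcal F_v$.*

*(b) If $v\to c$ and $g\in\mathcal E_c$, then $g\circ\tau_v\in\mathcal F_v\cap\mathcal E_v$.*

*Proof.* For $v=S$, part (a) is the description of $\mathcal E_S$ above. Otherwise give $v$ a further coordinate $\xi\in\{\pm1\}$ and let $\varepsilon>0$ be small. If $v=X$, average all profiles over the two extensions of $x$. Then $\xi$ has mean zero whenever $\tau_vt=\dagger$.

For (a), let $g$ be the profile of $h$. Give $\xi$ the conditional probability $(1+\varepsilon\xi h)/2$, and let nothing depend on $\xi$. When $v$ is drawn, $\xi$ has conditional mean $\varepsilon h$ given all other coordinates. So $\xi/\varepsilon$ has profile $g_\varepsilon\circ\tau_v$, where $g_\varepsilon$ is the profile of $h$ in the new model. The score $\xi/\varepsilon-h$ has profile $g_\varepsilon\circ\tau_v-g_\varepsilon$. By positivity, $g_\varepsilon\to g$ as $\varepsilon\to0$.

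For (b), let $g$ be the profile of the score $\sigma$. Make $\xi$ uniform, and multiply the conditional probability of $c$ by $1+\varepsilon\xi\sigma$, which keeps it normalized. When $v$ is drawn, $\xi$ has conditional mean $\varepsilon\sigma$ given all other coordinates. So the profile of $\xi/\varepsilon$ tends to $g\circ\tau_v$. Finally, $\xi/\varepsilon$ is both a function and a score of $v$. ∎

We define *tours* recursively, writing composition as juxtaposition. The map $\tau_c$ is a tour from $c$. If $\Pi$ is a tour from $c$ and $\Pi'$ is a tour from a child of $c$, then $\Pi\,\Pi'\,\tau_c$ is a tour from $c$. Tours from $c$ are closed under composition and satisfy $\Pi=\tau_c\Pi=\Pi\tau_c$.

Let $R$ be rooted at $c$. Traversing a spanning tree gives a tour that uses exactly the maps $\tau_v$ with $v\in R$. These maps never move $t$ past $t^R$, and a traversal that fixes $t$ has $t=t^R$. Repeating the traversal therefore gives a tour $\Pi_R$ with $\Pi_Rt\in\{t^R,\dagger\}$ for all $t$. If $R$ is a wire, then $\Pi_Rt=t^R$.

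Call $c$ *slack* at $t$ if $\Pi t\approx_c t$ for every tour $\Pi$ from $c$, and *taut* otherwise. Three consequences are immediate.

- If $c$ is slack at $t$, then $t\approx_c t^R$ for every $R$ rooted at $c$.
- A node with no descendant in $K_t$ is slack at $t$. The node $S$ is taut at selected times.
- Every $c\ne X$ is slack at $*$. Indeed, tours from $c\in N$ send $*$ to $0$, and $\omega_*=\omega_0$ on $N$.

**Lemma 3.** *Let $\Pi$ be a tour from $c$.*

*(a) If $g\in\mathcal F_c$ and $g\circ\tau_c=g$, then $g\circ\Pi-g\in\mathcal F_c\cap\mathcal E_c$.*

*(b) If $g\in\mathcal P_c$, then $g\circ\Pi-g\in\mathcal E_c$. If also $c\ne S$, then $g\circ\Pi\in\mathcal F_c$.*

*(c) Let $s\sim_c t$. Then either $\Pi s\approx_c s$ and $\Pi t\approx_c t$, or $s\approx_c t$ and $\Pi s\approx_c\Pi t$. Hence $c$ is slack at both times or taut at both, and in the latter case $s\approx_c t$.*

*Proof.* We prove (a) and (b) together by induction on the tour. Part (b) follows from Lemma 2(a) and from (a) applied to $g\circ\tau_c$. Part (a) is trivial for $\tau_c$. For the tour $\Pi\Pi'\tau_c$, put $g'=g\circ\Pi\in\mathcal F_c$. Then
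$$g\circ\Pi\Pi'\tau_c-g'=(g'\circ\Pi'-g')\circ\tau_c .$$
This lies in $\mathcal F_c\cap\mathcal E_c$ by (b) for $\Pi'$ and Lemma 2(b).

For (c), part (b) gives $g(\Pi s)-g(s)=g(\Pi t)-g(t)$ for all $g\in\mathcal P_c$. If $\Pi s\approx_c s$, the first alternative follows. Otherwise the indicator of the class of $s$ shows that $s\approx_c t$, and the second follows. ∎

**Lemma 4.** *Let $C$ be a wire with root $a$ that contains a parent of $c$.*

*(a) If $C$ contains a parent of $c'$, possibly $c'=c$, then $s\approx_{c'}t$ implies $s^C\sim_c t^C$.*

*(b) $s\sim_a t$ implies $s^C\sim_c t^C$.*

*(c) $s\approx_c t$ implies $\Pi s^C\approx_a\Pi t^C$ for every tour $\Pi$ from $a$.*

*Proof.* Suppose $f\in\mathcal F_a$ satisfies $f\circ\Pi_C=f$. Then $f\circ\tau_v=f$ for all $v\in C$. So Lemma 2(a), applied along paths from $a$, gives $f\in\mathcal F_v$ for all $v\in C$.

Let $g\in\mathcal E_c$. Apply Lemma 2(b) upwards along a path in $C$ from a parent of $c$ to $a$, and then Lemma 3(a) with $\Pi_C$. This gives $g\circ\Pi_C\in\mathcal F_a\cap\mathcal E_a$, which proves (b). By the first paragraph, it also proves (a). For (c), apply the first paragraph to $g\circ\Pi\Pi_C$ with $g\in\mathcal P_a$. ∎

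Lemmas 4(a) and 3(c) let us *pass* an equivalence along a chain. The relation $\approx$ at one node gives $\sim$ at the next, and this is again $\approx$ if that node is taut.

Call $t$ *active* if some tour from $X$ sends it to $\dagger$. Idle times are not active, and $X$ is taut at active times. By Lemma 3(b) with $g=1$, activity is preserved by $\sim_X$. It is also preserved between two times at which all members of $\mathcal F_X$ agree.

**Lemma 5.** *Let $d\in D$. Then $\theta(d)\approx_d *$. If $d\in\mathrm{de}(X)$, then every time in $[\theta(d),k]$ is active.*

*Proof.* For $d=O$, the first claim is validity. Suppose it holds for a child $d'\in D$ of $d$, and put $\Pi=\Pi_{\mathrm{de}(d)}$. For $g\in\mathcal P_d$ we have $g\circ\Pi\in\mathcal P_{d'}$. Hence $\Pi\theta(d')\approx_d\Pi *\approx_d *$. In particular $\Pi\theta(d')\ne\dagger$. Since $\theta(d)\le\theta(d')$, it equals $\theta(d)$.

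For the second claim, let $m\in D$ be a child of $X$ and an ancestor of $d$. We have $1\circ\tau_X\in\mathcal P_m$ and $\tau_X*=\dagger$, so $\tau_X\theta(m)=\dagger$. Let $t\ge\theta(m)$. Then $\tau_Xt$ is $\dagger$ or exceeds $\theta(m)$. In either case $\tau_X\Pi_{\mathrm{de}(m)}\tau_Xt=\dagger$. ∎

**Following a chain.** Take a chain with $c_0\in D$, and *mark* some inner nodes, all in $D$. Start with $(t_0,r_0)=(\theta(c_0),*)$. Put $(t_i,r_i)=(t_{i-1}^{C_i},r_{i-1}^{C_i})$, with two modifications at inner nodes.

- If $c_i$ is marked and $\theta(c_i)>t_i$, replace the pair by $(\theta(c_i),*)$.
- Otherwise, if $c_i$ is slack at $t_i$, replace $r_i$ by $*$ if $c_i$ is marked and by $t_i^{\mathrm{de}(c_i)}$ if it is not.

By Lemmas 3–5, we have $t_i\approx_{c_i}r_i$ for $i<n$, and $t_n\sim_{c_n}r_n$. Moreover $t_i\ge t_{i-1}^{C_i}$, and $t_i\ge\theta(c_i)$ at marked nodes.

**Lemma 6.**

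*(a) Let $d\in D$ with $\theta(d)$ in a phase $\Phi$. There is no chain from $d$ to $S$ each of whose inner nodes is in $\mathrm{an}(S)$, or is in $D$ with $\theta\le\max\Phi$.*

*(b) Let $u$ be selected, and $u\sim_S r$ with $r$ idle. There is no latent chain from $S$ to a node of $D\cap\mathrm{de}(X)$ each of whose nodes is in $\mathrm{an}(S)$, or is in $D$ with $\theta\le u$.*

*Proof.* (a) Follow such a chain, marking the inner nodes outside $\mathrm{an}(S)$. All $t_i$ lie in $\Phi$ and all $r_i$ are external. This contradicts $t_n\sim_Sr_n$.

(b) We have $u\approx_Sr$, and the last node is slack at $r$. Passing along the chain shows that some node is slack at $u$. At the first such node, $u$ is $\approx$-equivalent to an external time. Passing back to $S$ gives a contradiction. ∎

**Lemma 7.** *Let $e_1,\dots,e_m$ be a latent chain, and let $R_l$ be a wire rooted at $e_l$. Call $e_l$ balanced at $t$ if $t\approx_{e_l}t^{R_l}$. Let $u,s\ne*$ satisfy $u^{R_l}=s^{R_l}$ for all $l$. If some node is balanced at $u$ and some node is balanced at $s$, then $u\approx_{e_l}s$ for all $l$.*

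*Proof.* Let $\kappa_l\in\{0,\dots,k\}$ be the earliest time with $\kappa_l\approx_{e_l}u^{R_l}$. Choose $e_i$ balanced at $u$ and $e_j$ balanced at $s$ with $|i-j|$ minimal.

Suppose $i\ne j$. The nodes after $e_i$, up to and including $e_j$, are unbalanced and hence taut at $u$. Passing $u\approx_{e_i}\kappa_i$ along them gives $u\sim_{e_j}\kappa_i$. By Lemma 3(c), $e_j$ is unbalanced at $\kappa_i$, and $\kappa_i^{R_j}\approx_{e_j}u^{R_j}$. Thus $\kappa_j\le\kappa_i^{R_j}<\kappa_i$. By symmetry $\kappa_i<\kappa_j$, a contradiction.

So $i=j$ and $u\approx_{e_i}s$. At a neighbour $e_l$ we get $u\sim_{e_l}s$. Since $u^{R_l}=s^{R_l}$, both alternatives of Lemma 3(c) give $u\approx_{e_l}s$. Continue in both directions. ∎

### A.5 Proof of Theorem 2 and Corollary 1

The implication 3 ⇒ 2 is trivial, and 2 ⇒ 1 is Theorem 1. The set $\Delta$ is found by a search that visits each node outside $T$ at most once upwards and once downwards. Everything else consists of a bounded number of ancestor computations and d-separation tests. This gives the running time.

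It remains to prove 1 ⇒ 3. Fix a valid scheme. Put $\Delta'=\Delta\cup\{O\}$ if $O$ is linked to a node of $\Delta$, and $\Delta'=\Delta$ otherwise.

#### Step 1: Descendants of the treatment in $\Delta'$

Suppose that $\Delta'$ contains a proper descendant of $X$. Choose $c_0\in\Delta'\cap D$ with maximal $\theta$, taking $c_0=O$ if $O\in\Delta'$. Then $t_0=\theta(c_0)$ is active, and $\theta\le t_0$ on $\mathrm{an}(\Delta')$.

Follow a shortest chain $c_0,\dots,c_n=X$ within $\Delta'$, marking its inner nodes in $D$. The other inner nodes lie in $\mathrm{an}(X)$, so each newly introduced $r_i$ is $*$ or idle.

The wires do not move idle $r_i$. If $X\in\mathrm{an}(S)$, this holds because idle times are external. If $M=T\cup\{Y\}$, all wires avoid $M$, except possibly the first when $c_0=O$, and there $r_0=*$.

Since $C_n$ meets $N$, the time $r_n$ is idle. So $q:=t_n$ satisfies $q\sim_Xr_n$ and is not active. In particular $q\ne t_0$.

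If $M=T\cup\{Y\}$, no wire moves $t_0$, because $Y\notin K_k$. This is a contradiction, so **in that layout $\Delta'$ contains no proper descendant of $X$.** In the other case, $q<t_0$ lie in one phase $\Phi$, and Lemma 5 gives
$$\theta(d)>q\qquad\text{for all }d\in D\cap\mathrm{de}(X). \tag{5}$$

#### Step 2: The case $X\in\mathrm{an}(S)$

Here $\mathrm{an}(\{Y,S\})\subseteq D\cup\mathrm{an}(S)$. By Lemmas 1(a) and 6(a), Candidate I satisfies condition 1. If $\Delta'$ contains no proper descendant of $X$, then Candidate I has $Q=\emptyset$ and satisfies the other conditions by Lemma 1.

Otherwise we are in the situation of Step 1. Use Candidate II if $O\in\Delta'$, and Candidate I if not. In both cases conditions 1 and 2 hold, and $Z_2\subseteq\mathrm{an}(\Delta')$.

By (5), $\theta$ maps $Q$ into $(q,t_0]\subseteq\Phi$. So $Q\cap\mathrm{an}(S)=\emptyset$, and condition 3 holds. Call the nodes of $\mathrm{an}(\Delta')\setminus\mathrm{an}(S)$ *plain*. They lie in $D$ and have $\theta\le t_0$. Every node of $Q\cup A_3$ is plain or in $\mathrm{an}(S)$. Lemmas 1(d) and 6(a) therefore give condition 5. For condition 4 we need the following.

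**Claim.** *No active $u\in(q,t_0]$ satisfies $u\sim_Xr$ for an external $r\ne*$.*

*Proof.* Suppose it does, and use the chain of Step 1. Call $*$ and the idle times *good*. Wires of the chain fix $r$ and send good times to good times. We first observe:
$$\text{if }c_i,\dots,c_n\text{ are taut at }r,\text{ then }r\not\sim_{c_i}p^{C_i}\text{ for every good }p. \tag{6}$$
Otherwise, passing to $X$ would make the active time $r$ equivalent under $\sim_X$ to an idle time.

For $i=n,\dots,1$ we find $u_i\in(t_i,u]$ with $u_i\approx_{c_i}r$ and $c_i$ taut at $r$. Take $u_n=u$. Given $u_i$, put $u'=u_i^{C_i}$. Then $u'\sim r$ at both $c_i$ and $c_{i-1}$, and $u'\ge t_{i-1}^{C_i}$.

If $u'\le t_{i-1}$, then $u'=t_{i-1}^{C_i}\sim_{c_i}r_{i-1}^{C_i}$, contrary to (6). So $u'>t_{i-1}$. For $i=1$ this contradicts $u\le t_0$ and ends the proof.

For $i>1$, suppose $c_{i-1}$ is slack at $u'$. Then $u'\approx_{c_{i-1}}p$ for a good $p$, so $u'\sim_{c_i}p^{C_i}$, again contrary to (6). Hence $c_{i-1}$ is taut at $u'$ and at $r$, and we can take $u_{i-1}=u'$. ∎

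Suppose condition 4 fails, and let $e_0,\dots,e_m$ be the latent chain from Lemma 1(c). By Lemma 6(a), it does not contain $S$.

*First case: $e_m=X$.* Follow the chain, marking the plain inner nodes. We obtain $u\sim_Xr$ with $u\in[\theta(e_0),t_0]$ and $r\ne*$ external. This contradicts the Claim.

*Second case: a directed path with inner nodes outside $M$ leads from $X$ to $e_m\ne X$.* Then $e_m\in\mathrm{an}(S)$.

Call a plain node on the chain a *start* if its $\theta$ is active, exceeds $q$, and is at least that of every later plain node. A plain node with maximal $\theta$ is a start. Delete everything before the last start, and call that node $e_0$. Put $u=\theta(e_0)$.

If $e_i$ is plain, the wire from $e_i$ to $e_{i+1}$ contains a parent of $e_i$ in $A_3\setminus\{X\}$. That parent lies in $N$. Hence
$$e_i\text{ plain and slack at }u\quad\Longrightarrow\quad u\sim0\text{ at both }e_i\text{ and }e_{i+1}. \tag{7}$$
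In particular, $e_1$ is slack at $u$, because $e_0$ is.

For $l\ge1$ choose a wire $R_l$ rooted at $e_l$:

- if $e_l$ is plain, $R_l=\mathrm{de}(e_l)$;
- if $e_l\in\mathrm{an}(X)$, a directed path to a parent of $b_l:=X$;
- otherwise, a directed path to a parent of $b_l:=S$.

Put $q'=\tau_Xq$, which is not $\dagger$. Apply Lemma 2(b) along the path from $X$ to $e_m$. Then $q\sim_Xr_n$ gives $q'\sim_{e_m}r_n$, so $e_m$ is slack at $q'$.

Let $s=\max(q',u^{R_1},\dots,u^{R_m})\le u$. Then $s^{R_l}=u^{R_l}$ for all $l$, and some node is balanced at $s$. Lemma 7 gives $u\approx_{e_l}s$ for all $l\ge1$. Lemma 2(a) gives $\mathcal F_X\subseteq\mathcal P_{e_m}$, so $s$ is active.

No time in $[q',q]$ is active, since $\tau_X$ sends them all to $q'$. Hence $s>q$, and $s=u^{R_l}$ for some $l$. This $e_l$ is not plain, for it would be a later start.

Let $i<l$ be the last index with $e_i$ slack at $u$. Let $r\in\{0,\dots,k\}$ be the earliest time with $r\sim u$ at both $e_i$ and $e_{i+1}$. This $r$ is external. If $e_i$ is plain, then $r=0$ by (7). If $e_i\in\mathrm{an}(S)$, then $e_i$ is slack at $r$, so the external time $r^{\mathrm{de}(e_i)}$ also qualifies and must equal $r$.

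Passing along the taut nodes between $e_i$ and $e_l$ gives $r\sim_{e_l}u$. Since $u\approx_{e_l}u^{R_l}$, Lemma 3(c) gives $r\approx_{e_l}r^{R_l}$. Passing this back gives $r\sim r^{R_l}$ at $e_{i+1}$ and $e_i$. By minimality, $r^{R_l}=r$.

Lemma 4(b) now yields $s\sim_{b_l}r$. For $b_l=S$ this is impossible, as $s\in\Phi$ and $r$ is external. For $b_l=X$ it contradicts the Claim. So condition 4 holds.

#### Step 3: The case $M=T\cup\{Y\}$ and $X\notin\mathrm{an}(S)$

By Step 1 and Lemma 1, Candidate I has $Q=\emptyset$ and satisfies conditions 2–5. Suppose it violates condition 1. We show that Candidate II then satisfies Assumption 1. Its conditions 1 and 2 are vacuous, and condition 3 holds because $X\notin\mathrm{an}(S)$.

Take the chain from $O$ to $S$ of Lemma 1(a). Since $Y\notin\mathrm{an}(S)$, only its first wire meets $M$, and that wire fixes $k$. Let $w$ be the last node on the chain that is slack at $k$. It exists because $O$ is slack.

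If $w\in D\cup\mathrm{an}(S)$, then $k$ is $\approx_w$-equivalent to an external time. Passing to $S$ contradicts that $k$ is selected. So $w\in\mathrm{an}(X)$, and $w\ne X$ because $k$ is active. Let $r\in\{0,\dots,k\}$ be the earliest time with
$$r\approx_wk\qquad\text{and}\qquad K_r\cap\mathrm{de}(w)=\emptyset. \tag{8}$$
The time $\theta(w)$ has these properties, so $r$ exists. It is idle, and passing to $S$ gives $k\approx_Sr$.

The chain of Lemma 1(d) would be latent, since $Y\in Q$. Its nodes would lie in $D\cup\mathrm{an}(S)$. Lemma 6(b) with $u=k$ excludes it, so condition 5 holds.

Suppose condition 4 fails. The set $A_3$ contains no proper descendant of $X$, so Lemma 1(c) gives a latent chain from some $d\in Q$ to $X$. Assign a time $u_c$ to each node $c$ before $X$.

- If $c\in\mathrm{an}(Y)$, put $u_c=\theta(c)$. It is idle or satisfies $u_c\approx_c*$.
- If $c=S$, put $u_c=k$. Then $u_c\approx_cr$.
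- Otherwise take a directed path $R_c$ from $c$ to a parent of $S$, and put $u_c=k^{R_c}$. By Lemma 4(c), $u_c\approx_cr^{R_c}$.

Let $u=\max_cu_c$. It is active, since $u\ge\theta(d)$. Let $c$ be the last node before $X$ that has $u_c=u$ or is slack at $u$. In either case $u\approx_cu_c$. Passing to $X$ gives $u\sim_Xr'$ for a time $r'$ that is idle or at most $r$. Since $r'$ must be active, we have $r'<r$ and $u\approx_Xr'$.

Let $R$ be a directed path from $w$ to a parent of $X$. The time $k^R$ is not active. Otherwise, applying $\Pi_R$ and then descending along $R$ to a suitable tour from $X$ would give a tour from $w$ that sends $k$ to $\dagger$. Hence $k^R<\theta(d)\le u$, and so $u^R=k^R$.

With $\Pi=\Pi_{\mathrm{de}(w)}$, Lemma 4(c) and the slackness of $w$ at $k$ give
$$\Pi\,(r')^R\approx_w\Pi\,k^R\approx_wk .$$
The time on the left satisfies (8) and is smaller than $r$. This contradiction proves condition 4, and with it Theorem 2.

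For Corollary 1, Steps 1–3 show that either Candidate I works with $Q=\emptyset$, or (b) holds. The former is (a) with $Z=Z_1$ and $Z^+=Z_2$. The converse is Theorem 1. ∎

### A.6 Proof of Theorem 3

We write $a\leftrightarrow b$ for a new unmeasured root whose children are $a$ and $b$.

**Part 1.** Here $\Delta'=\{X,W\}$. Step 1 gives times $q<\theta(W)$ in one phase. The time $\theta(Z)$ is external and exceeds $q$ by (5), so it comes after that phase. As $k$ is selected,
$$q<\theta(W)<\theta(Z)<k.$$
Suppose $q=1$. Then either $X$ is set at $q$, or $X\notin K_q$ and $S\in K_q$. In both cases $\tau_X\tau_S\tau_Xq=\dagger$, although $q$ is not active. So $q\ge2$ and $k\ge5$.

**Part 2.** Take the path $B_1\to\dots\to B_{2n+1}=Y$. Add $X\to S$, $X\to B_i$ for odd $i$, and $B_i\leftrightarrow S$ for even $i$. Let $T=\{B_1,\dots,B_{2n}\}$ and $M=T\cup\{X,Y\}$.

For $i=2n+1,\dots,1$, proceed as follows. If $i$ is even, regress externally on $B_{i-1}$. If $i$ is odd, regress in the selected sample on the parents of $B_i$ and substitute $x$. Each step applies a transition of the Markov chain $(B_i)$ under $do(x)$, so this scheme is valid.

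Lemmas 2–5 do not use $X\in T$. In any valid scheme, $\theta(B_i)\approx_{B_i}*$. For odd $i$ this forces $X\in K_{\theta(B_i)}$, so $\theta(B_i)$ is selected. For even $i$ it gives $\theta(B_i)\sim_S0$, so $\theta(B_i)$ is external. Since $\theta$ is monotone, $k\ge2n+1$.

**Part 3.** Satisfiability is NP-complete for CNF formulas in which each clause has only positive or only negative literals (Gold, 1978). Given such a formula, take nodes $X,Y,H,B_0$, nodes $W_i,B_i$ for each variable $i$, a node $F_j$ for each clause $j$, and a node $L_{ji}$ for each occurrence of $i$ in $j$. The edges are
$$X\leftarrow H\to B_0,\qquad X\to F_j\to B_0\to Y,\qquad W_i\to X\to B_i\to Y,\qquad S\leftrightarrow W_i\leftrightarrow B_i .$$
For a clause $j$ with variables $i_1,\dots,i_p$, add $S\leftrightarrow L_{ji_1}\leftrightarrow\dots\leftrightarrow L_{ji_p}\leftrightarrow F_j$. Add $L_{ji}\to B_i$ if $j$ is positive, and $L_{ji}\to W_i$ if $j$ is negative. Let $M$ consist of the named nodes other than $S$, and let $T=M\setminus\{H,Y\}$.

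*A satisfying assignment gives a valid scheme.* Choose:

- $Z_4$, the $W_i$ with $i$ true and the $L_{ji}$ whose literal is false;
- $Z_3$, the set $Z_4$ together with $H$ and all $W_i$;
- $Z_2$, the set $Z_4$ together with $B_0$, all $F_j$, and the $B_i$ with $i$ false;
- $Z_1=T\setminus\{X\}$.

Then $Q=Z_2\setminus Z_4$, and condition 3 holds. Conditions 1 and 4 follow from the local Markov property at $Y$ in $\mathcal G$ and at $X$ in $\mathcal G'$.

For condition 2, a path from $X$ in $\mathcal G_{\underline X}$ begins with $H$ or some $W_i$. Through $H$, it is blocked at $B_0$ or at the following $F_j$. Through the $W_i$, it can leave the nodes $W_i$ and the negative clauses only through one of the following:

- the unconditioned collider $S$;
- an edge $F_j\to B_0$, with $F_j$ conditioned on;
- an edge $W_i\leftrightarrow B_i$.

The first two block the path. In the third case, suppose $i$ is true. Then the path must have entered the conditioned node $W_i$ from $S$ or from a conditioned parent $L_{ji}$, and it is blocked there. Suppose $i$ is false. Then the path must continue from the conditioned node $B_i$ to a conditioned parent $L_{ji}$, and it is blocked there.

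For condition 5, an open path from $S$ must stay in $\mathrm{an}_{\mathcal G'}(Z_2\cup\{S\})$. If it enters a node $W_i$, then $i$ is true, so $B_i$ is outside this set and the parents $L_{ji}$ of $W_i$ block. If it runs along a clause, it reaches the node of a true literal before $F_j$, and that node is outside this set. So Theorem 1 applies.

*A valid scheme gives a satisfying assignment.* Lemmas 5 and 4(a) give $\theta(B_0)^{\{H\}}\sim_X0$, so this time is not active. Therefore $\theta(B_0)^{\{H\}}<\theta(F_j)\le\theta(B_0)$, and every $\theta(F_j)$ is selected.

Next, $\theta(B_i)\sim_{W_i}0$. So $W_i$ is slack at $\theta(B_i)$, which gives $\theta(B_i)\approx_{W_i}\theta(W_i)$ and
$$\theta(B_i)\sim_S\theta(W_i). \tag{9}$$
Declare $i$ true if $\theta(B_i)$ is external, and false otherwise.

Suppose a positive clause $j$ has only false variables. Let $u$ be the largest of their times $\theta(B_i)$. Then $\theta(L_{ji})\le u$ throughout the clause. If $\theta(F_j)\ge u$, the chain of the clause contradicts Lemma 6(a). Otherwise it contradicts Lemma 6(b), by (9) and because $\theta(W_i)$ is idle.

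Now let $j$ be negative, and put $u=\theta(F_j)$. The literal node next to $F_j$ is slack at $u$. Let $L_{ji}$ be the slack one nearest to $S$, and put $r=\theta(L_{ji})$. Passing to $S$ gives $u\approx_Sr$, and so $u\sim_{W_i}r$. The node $W_i$ is slack at $r$, hence at $u$. Thus $u\approx_{W_i}\theta(W_i)$, and $u\sim_S\theta(W_i)$. By (9), $\theta(B_i)$ is selected. So $i$ is false and the clause is satisfied. ∎
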